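# Sharp global bounds for the distance to solutions of variational inequalities, with and without co-coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For co-coercive variational inequalities with a nonempty bounded solution set, Zhao and Hu bounded the distance to that set by a constant plus a multiple, of order $1/\varepsilon$, of an $\varepsilon$-perturbed residual. We find the smallest multiple of the fixed point residual that is valid for all solvable co-coercive problems, for all parameter values. When the solution set is also bounded, we show that the factor $1/\varepsilon$ is needed only for the part of the residual above a threshold, which we identify. We then drop monotonicity. For every solvable problem with a continuous map, we determine the best asymptotic constant for the perturbed normal map. For a Lipschitz map and a nonempty bounded solution set, the perturbed fixed point map gives a bound of order $1/\varepsilon$ if and only if an angle condition holds at infinity.

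**Key words:** Variational inequalities; global bounds; Tikhonov regularization; co-coercive maps; Minty solutions.

## 1 Introduction

We use the Euclidean norm on $R^n$ and write $t_+=\max\{t,0\}$. Given a nonempty closed convex set $K\subseteq R^n$ and a continuous map $f:R^n\to R^n$, the variational inequality VI$(K,f)$ asks for a point $x^*\in K$ with
$$(x-x^*)^Tf(x^*)\ge0\quad\text{for all }x\in K.$$
Its solution set is denoted by $S$. Let $\Pi_K$ be the projection onto $K$. For $\alpha>0$ and $\varepsilon\ge0$, the perturbed fixed point map and the perturbed normal map are
$$\pi_{\alpha,\varepsilon}(x)=x-\Pi_K\big(x-\alpha(f(x)+\varepsilon x)\big),$$
$$\Phi_{\alpha,\varepsilon}(x)=f(\Pi_K(x))+\varepsilon\Pi_K(x)+\alpha(x-\Pi_K(x)).$$
With $N_K(y)$ denoting the normal cone to $K$ at $y$, put
$$G=\{(y,v):\ y\in K,\ v\in f(y)+N_K(y)\}.$$
The set $G$ is closed, and $y\in S$ exactly when $(y,0)\in G$.

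We shall consider the following standard classes of problems; see [3, 5, 17].

**Definition 1.1** *(i) $f$ is monotone if $(x-y)^T(f(x)-f(y))\ge0$ for all $x,y$. It is co-coercive with modulus $\beta>0$ if $(x-y)^T(f(x)-f(y))\ge\beta\|f(x)-f(y)\|^2$ for all $x,y$.*

*(ii) A point $z\in S$ is a Minty solution if $f(y)^T(y-z)\ge0$ for all $y\in K$. It is a weak Minty solution if, for some $\rho\ge0$, $v^T(y-z)\ge-\rho\|v\|^2$ for all $(y,v)\in G$.*

*(iii) $f$ is a $P_*(\kappa)$ map on $K$, where $\kappa\ge0$, if for all $x,y\in K$ the numbers $\omega_i=(x_i-y_i)(f_i(x)-f_i(y))$ satisfy $\sum_i(\omega_i+4\kappa(\omega_i)_+)\ge0$.*

Every solution of a monotone or pseudomonotone problem is a Minty solution, and every Minty solution is a weak one with $\rho=0$. Our starting point is the main theorem of Zhao and Hu.

**Theorem 1.1** [18] *Let $f$ be co-coercive with modulus $\beta$, let $S$ be nonempty and bounded, and let $0<\alpha<\beta$. For all sufficiently small $\varepsilon>0$ and all $x\in R^n$,*
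$$\operatorname{dist}(x,S)\le\frac{\|\pi_{\alpha,\varepsilon}(x)\|}{1-r_0}+\alpha,\qquad r_0=\sqrt{(1-\alpha\varepsilon)^2+2\alpha^2\varepsilon/\beta}.\tag{1}$$

As $\varepsilon\to0$, the coefficient in (1) is asymptotic to $1/(\alpha\varepsilon(1-\alpha/\beta))$. The paper [18] also treats the normal map. Fan and Wang [6] derived two further bounds for co-coercive problems from the strong monotonicity of the perturbed maps, a property studied by Zhao and Li [19].

Other bounds follow by applying known error bounds to $f+\varepsilon I$. If $f$ is monotone and $L$-Lipschitz, Pang's bound ([12], [5, Theorem 2.3.3]) gives the coefficient $(1+\alpha(L+\varepsilon))/(\alpha\varepsilon)$. The additive term is then the distance from the regularized solution to $S$, and $S$ need not be bounded. Rates for that distance under further assumptions appear in [2, 11]. Khanh and Minh [9] sharpened Pang's constant. Bounds for strongly pseudomonotone maps are given in [10] and, for the normal map, in [8]. All these arguments need $f+\varepsilon I$ to be strongly monotone or strongly pseudomonotone. For nonmonotone $f$, the results known to us, such as [4, 16], concern existence and convergence of regularized solutions.

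We improve on these results in three ways.

- For solvable co-coercive problems, Theorem 2.1 gives the best coefficient for every $\alpha,\beta,\varepsilon>0$.
- If $S$ is also bounded, Theorem 2.2 improves the order in $\varepsilon$. Below a threshold on the residual, the coefficient does not depend on $\varepsilon$. The threshold is exact for each individual problem.
- Theorems 2.3 and 2.4 give a necessary and sufficient condition for a bound of order $1/\varepsilon$ with arbitrarily small additive term. They assume only that $S\neq\emptyset$ and, for the fixed point map, that $f$ is Lipschitz. The condition holds when a weak Minty solution exists, and for solvable $P_*(\kappa)$ problems on boxes.

Theorem 2.1 holds for every $\varepsilon>0$. In the other upper bounds, as in Theorem 1.1, the permitted range of $\varepsilon$ depends on the problem and is not explicit.

Two lemmas are needed. The first collects classical facts; see [14, Chapter 12] and [5, Section 12.2].

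**Lemma 1.1** *Let $f$ be monotone, let $S\ne\emptyset$, and let $D=\{v:(y,v)\in G\text{ for some }y\}$.*

(a) *$G$ is the graph of a maximal monotone operator. For each $\varepsilon>0$ and $w\in R^n$ there is exactly one $y$ with $(y,w-\varepsilon y)\in G$.*

(b) *The unique zero $x_\varepsilon$ of $\pi_{\alpha,\varepsilon}$, which does not depend on $\alpha$, converges to a point of $S$ as $\varepsilon\to0$.*

(c) *The closure of $D$ is convex and has the same interior as $D$. For each compact $Q\subset\operatorname{int}D$, the set $\{y:(y,v)\in G,\ v\in Q\}$ is bounded. If $S$ is bounded, then $0\in\operatorname{int}D$.*

The second lemma relates the two residuals to $G$ and requires no monotonicity.

**Lemma 1.2** (a) *As $x$ ranges over $R^n$, the pair $(y,v)=(\Pi_K(x),\Phi_{\alpha,0}(x))$ ranges over $G$, and $\Phi_{\alpha,\varepsilon}(x)=v+\varepsilon y$.*

(b) *If $(y,v)\in G$, then $\|\pi_{\alpha,\varepsilon}(y)\|\le\alpha\|v+\varepsilon y\|$.*

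(c) *For $x\in R^n$, put*
$$r=\pi_{\alpha,\varepsilon}(x),\qquad p=x-r,\qquad \nu=r/\alpha-f(x)-\varepsilon x.\tag{2}$$
*Then $p\in K$ and $\nu\in N_K(p)$.*

**Proof:** We have $y=\Pi_K(u)$ if and only if $y\in K$ and $u-y\in N_K(y)$. This gives (c). It also gives (a), since $(y,v)\in G$ arises from $x=y+(v-f(y))/\alpha$. For (b), write $y=\Pi_K(y+\alpha(v-f(y)))$ and use the nonexpansiveness of $\Pi_K$. □

## 2 Sharp global bounds for VI$(K,f)$

We begin with the best coefficient for the co-coercive class. The proof uses the nonexpansive reflection $2\Pi_K-I$ and planar extremal examples. Both devices are familiar from the tight analysis of splitting methods [7, 15].

**Theorem 2.1** *Let $f$ be co-coercive with modulus $\beta$, let $S\ne\emptyset$, and let $\alpha,\varepsilon>0$ be arbitrary. Put $a=\alpha\varepsilon$, $b=\alpha(\varepsilon+1/\beta)$, $\sigma=(a+b)/2$, and*
$$C=\begin{cases}\dfrac1{\alpha\varepsilon}&\text{if }a\sigma\le1,\\[3mm] \sqrt{\dfrac{\sigma^2-1}{ab-1}}&\text{if }a\sigma>1.\end{cases}$$
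*Then*
$$\operatorname{dist}(x,S)\le C\|\pi_{\alpha,\varepsilon}(x)\|+\operatorname{dist}(x_\varepsilon,S)\quad\text{for all }x\in R^n.\tag{3}$$
*The additive term cannot be reduced, and it tends to zero with $\varepsilon$. For each triple $(\alpha,\beta,\varepsilon)$, there is a problem with modulus $\beta$, $n\le2$ and $S=\{0\}$ for which no coefficient smaller than $C$ is valid with any finite additive term.*

**Proof:** Inequality (3) follows once we show that
$$\|x-x_\varepsilon\|\le C\|\pi_{\alpha,\varepsilon}(x)\|.\tag{4}$$
Let $x\ne x_\varepsilon$, and set $F=f+\varepsilon I$,
$$d=\frac{x-x_\varepsilon}{\|x-x_\varepsilon\|},\qquad g=\frac{f(x)-f(x_\varepsilon)}{\|x-x_\varepsilon\|},\qquad h=\alpha(g+\varepsilon d),$$
$$X=\frac{\|d+h\|-\|d-h\|}2,\qquad Y=\frac{\|d+h\|+\|d-h\|}2.$$
The map $T=2\Pi_K-I$ is nonexpansive, and
$$2\pi_{\alpha,\varepsilon}(x)=x+\alpha F(x)-T(x-\alpha F(x)).\tag{5}$$
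Subtracting the same identity at $x_\varepsilon$ gives $\|\pi_{\alpha,\varepsilon}(x)\|\ge X\|x-x_\varepsilon\|$. It remains to show that $X\ge1/C$.

We have $Y\ge1$, $XY=h^Td\ge a>0$ and $X^2+Y^2=1+\|h\|^2$. Co-coercivity gives
$$\|h\|^2-2\sigma h^Td+ab=(h-ad)^T(h-bd)=\alpha^2\big(\|g\|^2-g^Td/\beta\big)\le0.$$
In terms of $X$ and $Y$, this reads
$$(Y-\sigma X)^2-(\sigma^2-1)X^2+ab-1\le0.\tag{6}$$

Suppose that $a\sigma\le1$ and $X<a$. Then $\sigma X<1\le Y$, so the left side of (6) is at least its value at $Y=1$. That value is $(X-a)(X-b)>0$, a contradiction. Hence $X\ge a$ in this case.

If $a\sigma>1$, then $\sigma>1$ and $ab>1$, and (6) gives $X^2\ge(ab-1)/(\sigma^2-1)$. This proves (4).

The choice $x=x_\varepsilon$ shows that the additive term cannot be reduced. It tends to zero by Lemma 1.1 (b).

We turn to the optimality of $C$. If $a\sigma\le1$, take $K=R$ and $f=\beta^{-1}\Pi_{[-1,1]}$. Then $S=\{0\}$ and $|\pi_{\alpha,\varepsilon}(x)|/|x|\to a=1/C$ as $x\to\infty$.

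If $a\sigma>1$, put $X=1/C$ and $Y=\sigma X$. Then $X<1$ because $ab<\sigma^2$, and
$$Y^2-1=\frac{(a\sigma-1)(b\sigma-1)}{\sigma^2-1}>0.$$
Identify $R^2$ with the complex plane, and define
$$h=XY+i\sqrt{(1-X^2)(Y^2-1)},\qquad g=h/\alpha-\varepsilon,\qquad f(x)=gx.$$
We have $|1\pm h|=Y\pm X$, and equality holds in (6). Hence $\operatorname{Re}g=\beta|g|^2$, and $g\ne0$ because $h$ is not real. Thus $f$ is co-coercive with modulus $\beta$ and strongly monotone.

Choose a line $K$ through the origin whose reflection $T$ sends $1-h$ to $(Y-X)(1+h)/(Y+X)$. This is possible because the two vectors have equal length. Then $S=\{0\}$. For real $t>0$, (5) gives $\|\pi_{\alpha,\varepsilon}(t)\|=tX=\operatorname{dist}(t,S)/C$. Letting $t\to\infty$ finishes the proof. □

Under the hypotheses of Theorem 1.1 we have $a\sigma<1$ and $r_0>1-\alpha\varepsilon$, so $C=1/(\alpha\varepsilon)<1/(1-r_0)$. For small $\varepsilon$, the coefficient $1/(\alpha\varepsilon)$ remains valid for $\alpha$ up to about $\sqrt{2\beta/\varepsilon}$.

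To do better over the whole class, a bound must be nonlinear in the residual. Define
$$\delta^*=\sup\{\delta\ge0:\ \mathrm{VI}(K,f-q)\text{ is solvable for every }q\in R^n\text{ with }\|q\|<\delta\}.$$
This is the radius of the largest open ball about the origin contained in $D$. If $f$ is monotone and $S$ is nonempty and bounded, then $0<\delta^*\le\infty$ by Lemma 1.1 (c).

The next proof adapts the classical argument for local boundedness of monotone operators to an enlargement of $G$ in the sense of [1]. The link between the range of an operator and its asymptotic growth goes back to Pazy [13].

**Theorem 2.2** *Let $f$ be monotone, let $S$ be nonempty and bounded, and let $\alpha>0$, $0<\delta<\delta^*$ and $\eta>0$. There are constants $M,\varepsilon_0>0$ such that (a) and (b) hold for all $0<\varepsilon\le\varepsilon_0$ and all $x\in R^n$.*

(a) *If $f$ is co-coercive, then*
$$\operatorname{dist}(x,S)\le\frac{(\|\pi_{\alpha,\varepsilon}(x)\|-\alpha\delta)_+}{\alpha\varepsilon}+M\|\pi_{\alpha,\varepsilon}(x)\|+\eta.\tag{7}$$

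(b) *Whether or not $f$ is co-coercive,*
$$\operatorname{dist}(\Pi_K(x),S)\le\frac{(\|\Phi_{\alpha,\varepsilon}(x)\|-\delta)_+}{\varepsilon}+M\|\Phi_{\alpha,\varepsilon}(x)\|+\eta.$$

*Conversely, suppose that $\delta^*<\infty$. For all $\varepsilon>0$ and $t\ge0$ there is an $x$ such that, with $y=\Pi_K(x)$,*
$$\|\Phi_{\alpha,\varepsilon}(x)\|=t,\qquad\|\pi_{\alpha,\varepsilon}(y)\|\le\alpha t,\qquad \operatorname{dist}(y,S)\ge\frac{t-\delta^*}{\varepsilon}-\max_{z\in S}\|z\|.\tag{8}$$

**Proof:** Fix $\mu\ge0$. Consider $0<\varepsilon\le1$, $t\ge0$ and $p,v\in R^n$ satisfying
$$\|v+\varepsilon p\|\le t,\qquad (v-u)^T(p-y)\ge-\mu t^2\quad\text{for all }(y,u)\in G.\tag{9}$$
We show that there are $M_0$ and $\varepsilon_0$ such that, whenever $\varepsilon\le\varepsilon_0$, (9) implies
$$\operatorname{dist}(p,S)\le(t-\delta)_+/\varepsilon+M_0t+\eta.\tag{10}$$

Choose $\delta'\in(\delta,\delta^*)$. By Lemma 1.1 (c) there is a number $B$ such that each $u$ with $\|u\|=\delta'$ occurs in a pair $(y,u)\in G$ with $\|y\|\le B$. If $p\ne0$, use $u=\delta'p/\|p\|$ in (9) and write $v=(v+\varepsilon p)-\varepsilon p$. This gives
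$$-\mu t^2\le t\|p\|-\varepsilon\|p\|^2-\delta'\|p\|+B(t+\varepsilon\|p\|+\delta').$$
Hence, with $M_1=B(1+\delta')+\mu$,
$$\|p\|\big(\varepsilon(\|p\|-B)+\delta'-t\big)\le M_1(1+t)^2.\tag{11}$$
The number
$$m=\inf_{t\ge0}\frac{\delta'-\delta+(t-\delta)_+}{1+t}$$
is positive. Fix $\lambda>M_1/m$. We claim that
$$\|p\|\le(t-\delta)_+/\varepsilon+B+\lambda(1+t).\tag{12}$$
If not, the second factor on the left of (11) is at least $\delta'-\delta+\varepsilon\lambda(1+t)$. Moreover, $\|p\|\ge\lambda(1+t)$ and $\varepsilon\|p\|\ge(t-\delta)_+$. The left side of (11) is therefore at least
$$\lambda(1+t)\big(\delta'-\delta+(t-\delta)_+\big)\ge\lambda m(1+t)^2>M_1(1+t)^2.$$
This contradiction proves (12).

Next, there are $\tau,\varepsilon_0>0$ such that (9) implies $\operatorname{dist}(p,S)\le\eta$ whenever $t\le\tau$ and $\varepsilon\le\varepsilon_0$. Otherwise there are $(\varepsilon_k,t_k,p_k,v_k)$ satisfying (9) with $\varepsilon_k,t_k\to0$ and $\operatorname{dist}(p_k,S)>\eta$. By (12) the sequence $p_k$ is bounded, so $v_k\to0$. Any cluster point $\bar p$ satisfies $(0-u)^T(\bar p-y)\ge0$ for all $(y,u)\in G$. Maximal monotonicity gives $\bar p\in S$, a contradiction.

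This proves (10) for $t\le\tau$. For $t>\tau$, it follows from (12) with $M_0=\lambda+(B+\lambda+\|z\|)/\tau$, where $z$ is any point of $S$.

For (b), apply (10) with $(p,v)=(\Pi_K(x),\Phi_{\alpha,0}(x))$, $t=\|\Phi_{\alpha,\varepsilon}(x)\|$ and $\mu=0$.

For (a), assume also that $\alpha\varepsilon\le1$. Take $r,p,\nu$ from (2), and put $v=f(x)+\nu$ and $t=\|r\|/\alpha$. Then $v+\varepsilon p=(1-\alpha\varepsilon)r/\alpha$ has norm at most $t$. For $(y,u)\in G$, monotonicity of $N_K$ and co-coercivity give
$$\begin{aligned}(v-u)^T(p-y)&\ge(f(x)-f(y))^T(x-y-r)\\&\ge\beta\|f(x)-f(y)\|^2-\|f(x)-f(y)\|\,\|r\|\\&\ge-\|r\|^2/(4\beta).\end{aligned}$$
Thus (9) holds with $\mu=\alpha^2/(4\beta)$. Now (7) follows from (10) and $\|x-p\|=\|r\|$.

Finally, let $\delta^*<\infty$. By Lemma 1.1 (c), the convex set $\operatorname{cl}D$ has a boundary point of norm $\delta^*$. A supporting hyperplane there provides a unit vector $e$ with $e^Tu\le\delta^*$ for all $u\in D$. By Lemma 1.1 (a), there is a $y$ with $(y,te-\varepsilon y)\in G$. Then $t-\varepsilon e^Ty\le\delta^*$, so $\|y\|\ge(t-\delta^*)/\varepsilon$. Lemma 1.2 (a) and (b) give (8). □

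Under the hypotheses of Theorem 1.1, with $\eta=\alpha$ and $\varepsilon$ small, the right side of (7) nowhere exceeds that of (1). Where $\|\pi_{\alpha,\varepsilon}(x)\|\le\alpha\delta$, it replaces a coefficient of order $1/\varepsilon$ by the constant $M$. Furthermore, (7) and (8) show that every co-coercive problem with nonempty bounded $S$ satisfies
$$\lim_{\varepsilon\to0}\ \varepsilon\,\sup\{\operatorname{dist}(x,S):\|\pi_{\alpha,\varepsilon}(x)\|\le\alpha t\}=(t-\delta^*)_+\qquad(t\ge0).$$

We now drop monotonicity and boundedness, and assume only that $S\ne\emptyset$. For fixed $\alpha>0$, consider the bounds
$$\operatorname{dist}(x,S)\le\frac c{\alpha\varepsilon}\|\pi_{\alpha,\varepsilon}(x)\|+\eta\quad\text{for all }x\in R^n,\tag{13}$$
$$\operatorname{dist}(\Pi_K(x),S)\le\frac c\varepsilon\|\Phi_{\alpha,\varepsilon}(x)\|+\eta\quad\text{for all }x\in R^n.\tag{14}$$
Call $c>0$ *admissible* for one of these bounds if, for every $\eta>0$, the bound holds for all sufficiently small $\varepsilon>0$. Let $c_\pi$ and $c_\Phi$ be the infima of the admissible constants for (13) and (14), with $\inf\emptyset=\infty$.

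These constants are governed by the behavior of $G$ at infinity. Call a sequence $(y_k,v_k)\in G$ *flat* if
$$\|y_k\|\to\infty\quad\text{and}\quad\|v_k\|/\|y_k\|\to0.$$
Put $\ell(y,v)=\min_{t\ge0}\|y+tv\|$, and define
$$\gamma=\sup\ \limsup_{k\to\infty}\frac{(\operatorname{dist}(y_k,S)-\eta)_+}{\ell(y_k,v_k)},\qquad \theta=\sup\ \limsup_{k\to\infty}\frac{(-v_k^Ty_k)_+}{\|v_k\|\,\|y_k\|}.$$
Both suprema are over all flat sequences, and the first is also over all $\eta>0$. We use the conventions $0/0=0$, $s/0=\infty$ for $s>0$, and $\sup\emptyset=0$. Neither number involves $\alpha$ or $\varepsilon$.

The condition $\theta<1$ says that, along flat sequences, the angle between $v_k$ and $-y_k$ stays uniformly away from zero. It is a quantitative relative of the absence of exceptional families [17].

If $\theta_k$ denotes the quotient in the definition of $\theta$, then $\ell(y_k,v_k)=\|y_k\|\sqrt{1-\theta_k^2}$. Also, $\limsup\operatorname{dist}(y_k,S)/\|y_k\|\le1$, and this ratio tends to $1$ when $S$ is bounded. Therefore
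$$\gamma\le\frac1{\sqrt{1-\theta^2}},\quad\text{with equality if }S\text{ is bounded and a flat sequence exists.}\tag{15}$$

**Theorem 2.3** *If $f$ is continuous and $S\ne\emptyset$, then $c_\Phi=\gamma$ for every $\alpha>0$.*

**Proof:** By Lemma 1.2 (a), the bound (14) is equivalent to
$$\operatorname{dist}(y,S)\le c\|y+v/\varepsilon\|+\eta\quad\text{for all }(y,v)\in G.\tag{16}$$

Suppose first that $c>0$ is not admissible. Then there are $\eta>0$, $\varepsilon_k\to0$ and $(y_k,v_k)\in G$ with
$$\operatorname{dist}(y_k,S)-\eta>c\|y_k+v_k/\varepsilon_k\|\ge c\,\ell(y_k,v_k).\tag{17}$$
For a fixed $z\in S$, this implies
$$\|v_k\|\le\varepsilon_k\big(\|y_k\|+(\|y_k\|+\|z\|)/c\big).$$
Along a bounded subsequence of $y_k$ we would have $v_k\to0$. Since $G$ is closed, a cluster point would lie in $S$, contrary to $\operatorname{dist}(y_k,S)>\eta$. Hence $\|y_k\|\to\infty$, and the sequence is flat. Now (17) gives $\gamma\ge c$. Thus every $c>\gamma$ is admissible.

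Conversely, suppose that (16) holds with given $c$ and $\eta$ for all small $\varepsilon$, and let $(y_k,v_k)$ be flat. Choose $\tau_k\to\infty$ with $\tau_k\|v_k\|/\|y_k\|\to0$. Let $t_k$ attain the minimum defining $\ell(y_k,v_k)$, and put $s_k=\max\{t_k,\tau_k\}$.

If $t_k\ge\tau_k$, then $\|y_k+s_kv_k\|=\ell(y_k,v_k)$. Otherwise, both of these numbers differ from $\|y_k\|$ by at most $\tau_k\|v_k\|$. In either case,
$$\|y_k+s_kv_k\|\le(1+o(1))\,\ell(y_k,v_k).$$
Applying (16) with $\varepsilon=1/s_k\to0$ yields
$$\limsup_{k\to\infty}\frac{(\operatorname{dist}(y_k,S)-\eta)_+}{\ell(y_k,v_k)}\le c.\tag{18}$$
If $c$ is admissible, (18) holds for every $\eta>0$, so $\gamma\le c$. □

The same number controls the fixed point map.

**Theorem 2.4** *Let $f$ be Lipschitz on $R^n$ with constant $L>0$, let $S\ne\emptyset$, and let $\alpha>0$.*

(a) *We have $\gamma\le c_\pi\le(1+\alpha L)\gamma$. In particular, (13) has an admissible constant if and only if $\gamma<\infty$.*

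(b) *If $f$ is co-coercive, then $c_\pi=\gamma$.*

(c) *If a Minty solution exists, then $c_\pi\le\sqrt{1+\alpha^2L^2}\,\gamma$. For given $\alpha$ and $L$, no smaller factor is valid for all such problems.*

**Proof:** (a) By Lemma 1.2 (b), (13) implies (16). Hence $c_\pi\ge c_\Phi=\gamma$.

For the upper bound, let $\alpha\varepsilon\le1$, take $r,p,\nu$ from (2), and put $v=f(p)+\nu$. Then $(p,v)\in G$, and
$$\|v+\varepsilon p\|=\|(1/\alpha-\varepsilon)r+f(p)-f(x)\|\le(1+\alpha L)\|r\|/\alpha.\tag{19}$$
If $c>\gamma$, $\eta>0$ and $\varepsilon$ is small, then (16) and (19) give
$$\operatorname{dist}(x,S)\le\|r\|+\operatorname{dist}(p,S)\le\frac{\alpha\varepsilon+c(1+\alpha L)}{\alpha\varepsilon}\|r\|+\eta.$$
This proves (a).

For (b) and (c), suppose that $c>0$ is not admissible for (13). There are $\eta>0$, $\varepsilon_k\to0$ and points $x_k$ whose associated vectors $r_k,p_k,\nu_k,v_k$ satisfy
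$$\operatorname{dist}(x_k,S)>c\|r_k\|/(\alpha\varepsilon_k)+\eta.$$
By this inequality and (19), both $\|r_k\|$ and $\|v_k\|$ are $O(\varepsilon_k(1+\|x_k\|))$. As in the previous proof, the closedness of $G$ rules out a bounded subsequence of $x_k$. Hence $\|x_k\|\to\infty$, $\|x_k-p_k\|=o(\|x_k\|)$, and $(p_k,v_k)$ is flat. Since $\ell(p_k,v_k)\le\|p_k\|$, we obtain
$$\gamma\ge\limsup_{k\to\infty}\frac{\operatorname{dist}(x_k,S)}{\|x_k\|}\ge c\,\limsup_{k\to\infty}\frac{\|r_k\|}{\alpha\varepsilon_k\|x_k\|}.\tag{20}$$

(b) For large $k$, (4) gives $\|r_k\|\ge\alpha\varepsilon_k\|x_k-x_{\varepsilon_k}\|$. The sequence $x_{\varepsilon_k}$ is bounded, so (20) yields $c\le\gamma$. Together with (a), this proves (b).

(c) Let $z$ be a Minty solution, and put $s_k=\|p_k-z\|$ and $e_k=(p_k-z)/s_k$. After passing to a subsequence, $e_k\to e$, where $e$ is a recession direction of $K$. Write $r_k=\lambda_ke_k+w_k$ with $w_k^Te_k=0$. Define
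$$y_k=\begin{cases}p_k+\lambda_ke_k&\text{if }\lambda_k\le0,\\ p_k+\lambda_ke&\text{if }\lambda_k>0.\end{cases}$$
Since $|\lambda_k|=o(s_k)$, we have $y_k\in K$ for large $k$. In both cases there is a vector $\xi_k$ with $\|\xi_k\|\le\|e-e_k\|\,\|r_k\|$ such that
$$y_k-z=(s_k+\lambda_k)e_k+\xi_k,\qquad x_k-y_k=w_k-\xi_k.$$
The Minty inequality at $y_k$ gives
$$(s_k+\lambda_k)f(y_k)^Te_k\ge-\|f(y_k)\|\,\|\xi_k\|.$$
Since $\|f(y_k)\|=O(s_k)$, it follows that $f(y_k)^Te_k\ge-o(1)\|r_k\|$. By Lipschitz continuity,
$$f(x_k)^Te_k\ge-L\|w_k\|-o(1)\|r_k\|.$$
Now take the inner product of $r_k=\alpha(f(x_k)+\varepsilon_kx_k+\nu_k)$ with $e_k$. We have $\nu_k^Te_k\ge0$ because $z\in K$, and $x_k^Te_k=(1+o(1))\|x_k\|$. Hence
$$(1+o(1))\alpha\varepsilon_k\|x_k\|\le\lambda_k+\alpha L\|w_k\|+o(1)\|r_k\|\le\big(\sqrt{1+\alpha^2L^2}+o(1)\big)\|r_k\|.$$
Substitution in (20) gives $c\le\sqrt{1+\alpha^2L^2}\,\gamma$, which proves the bound in (c).

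To see that the factor is optimal, take $0<l<L$, $K=R\times\{0\}$ and
$$f(x)=\big((L-l)\arctan x_1-lx_2,\ lx_1\big).$$
This map is monotone and $L$-Lipschitz, and $S=\{0\}$. Since $v^Ty\ge0$ on $G$, we have $\theta=0$ and $\gamma\le1$. Here
$$\pi_{\alpha,\varepsilon}(x)=\big(\alpha((L-l)\arctan x_1-lx_2+\varepsilon x_1),\ x_2\big).$$
Let $x_1\to\infty$ with $x_2=\alpha^2l\varepsilon x_1/(1+\alpha^2l^2)$. Then $\operatorname{dist}(x,S)\ge x_1$ and
$$\|\pi_{\alpha,\varepsilon}(x)\|/x_1\to\alpha\varepsilon/\sqrt{1+\alpha^2l^2}.$$
Thus $c_\pi\ge\sqrt{1+\alpha^2l^2}$, and $l$ may be arbitrarily close to $L$. □

For bounded solution sets, we can now say exactly when an estimate of the form (1) holds.

**Corollary 2.1** *Let $f$ be Lipschitz, let $S$ be nonempty and bounded, and let $\alpha>0$. The following are equivalent:*

(i) *for some $c,\eta>0$, the bound (13) holds for all sufficiently small $\varepsilon>0$;*

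(ii) *$\theta<1$;*

(iii) *the bound (13) has an admissible constant.*

*The same equivalences hold for (14) when $f$ is merely continuous.*

**Proof:** Statement (ii) implies (iii) by (15) and Theorems 2.3 and 2.4. Clearly (iii) implies (i).

Assume (i). By Lemma 1.2, (16) holds with the same $c$ and $\eta$, so (18) holds along every flat sequence. If there is no flat sequence, then $\theta=0$. Otherwise, the boundedness of $S$ gives $(\operatorname{dist}(y_k,S)-\eta)_+/\|y_k\|\to1$, and (18) yields $(1-\theta^2)^{-1/2}\le c$. □

The angle condition can be verified for two large nonmonotone classes.

**Corollary 2.2** *Let $S$ be nonempty, and possibly unbounded.*

(a) *If a weak Minty solution exists, with any $\rho\ge0$, then $\theta=0$ and $\gamma\le1$.*

(b) *If $K$ is a product of closed intervals and $f$ is a $P_*(\kappa)$ map on $K$, then $\theta\le2\kappa/(1+2\kappa)$ and $\gamma\le(1+2\kappa)/\sqrt{1+4\kappa}$.*

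*In either case, every $c>\gamma$ is admissible for (14). If $f$ is also $L$-Lipschitz, every $c>(1+\alpha L)\gamma$ is admissible for (13).*

**Proof:** By (15) and Theorems 2.3 and 2.4, it suffices to estimate $\theta$.

(a) On $G$ we have $-v^Ty\le\|v\|(\|z\|+\rho\|v\|)$. Along a flat sequence, $(\|z\|+\rho\|v_k\|)/\|y_k\|\to0$. Hence $\theta=0$.

(b) Fix $z\in S$ and let $(y,v)\in G$. The normal cone of a box is monotone in each coordinate, so
$$(y_i-z_i)v_i\ge(y_i-z_i)(f_i(y)-f_i(z))\quad\text{for every }i.$$
Let $P$ and $N$ be the sums of the positive parts and of the negative parts of the numbers $(y_i-z_i)v_i$. The function $\omega\mapsto\omega+4\kappa\omega_+$ is increasing, so $N\le(1+4\kappa)P$. Therefore
$$-v^T(y-z)=N-P\le\frac{2\kappa}{1+2\kappa}(N+P)\le\frac{2\kappa}{1+2\kappa}\|v\|\,\|y-z\|.$$
Dividing by $\|v\|\,\|y\|$ when $v\neq0$, and letting $\|y\|\to\infty$, gives the estimate for $\theta$. □

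**Remark:** Lipschitz continuity and uniqueness of the solution do not imply the angle condition. Take $K=R^2$ and $f(x)=(\arctan x_1+x_2,\ \arctan x_2)$, for which $S=\{0\}$. The sequence $y_k=(k^2,-k)$, $v_k=f(y_k)$ is flat and shows that $\theta=1$. By Corollary 2.1, this problem has no bound of the form (13) or (14) valid for all small $\varepsilon$.

The projection on the left of (14) cannot be omitted. If $K=[0,\infty)$ and $f\equiv q>\alpha^2$, then $x=-q/\alpha$ is a zero of every $\Phi_{\alpha,\varepsilon}$, while $\operatorname{dist}(x,S)>\alpha$. Accordingly, Theorem 2.2 of [18] should be read as a bound on the distance to the zeros of $\Phi_{\alpha,0}$, which is the quantity estimated in its proof.
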